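\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbbr}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Jeffreys's law for convex games of prediction:\\
  a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Dawid and Vovk established a version of Jeffreys's law,
  the asymptotic agreement of successful predictors,
  for the absolute-loss game and all other convex games.
  We derive their result from Pythagoras's theorem.
  The proof gives an explicit inequality
  and raises the result from level 1 to level 2 of their classification.
\end{abstract}

\section{Introduction}

This paper is about the Jeffreys theorem of Dawid and Vovk
for the absolute-loss game (\cite{DV}, Proposition~1)
and its extension to convex games.
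It is the first theorem of \cite{DV},
and the only one whose proof occupies a whole section.

In Section~\ref{sec:statements} we recall the theorem
and state an inequality that implies it at once.
The inequality also gives a level 2 theorem,
whereas \cite{DV} proves level 1 and refutes level 3.

The proof is in Sections~\ref{sec:linear} and~\ref{sec:level-2}.
Sceptic's advantages over the two Predictors
form a point in the plane,
which we shift to start at $(a,a)$.
While this point is in the positive quadrant,
Sceptic can make it move at right angles to its radius vector,
so that every disagreement between the Predictors
takes it further from the origin.
If it leaves the quadrant,
one coordinate is at least $\sqrt2\,a$,
and Sceptic can freeze that coordinate.
It remains to average over $a=2,4,8,\ldots$\,.

Jeffreys's law goes back to Blackwell and Dubins \cite{BD}
and was named by Dawid \cite{Dawid};
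for game-theoretic versions about probability forecasts,
see \cite{Vovk09,Vovk23}.
For the absolute loss,
the only earlier proof we know is that in Section~5 of \cite{DV}.
It expresses Sceptic's loss through the integral of an auxiliary function
and a series of areas of curvilinear triangles,
checks this for several sign patterns,
and then argues along subsequences,
separately for a convergent and a divergent series.
None of these steps is needed here.

We keep two ideas from \cite{DV}.
One is to favour the Predictor who has lost more.
The other, used there for perfectly mixable games (Proposition~5),
is to combine, with geometric weights,
strategies that switch for good to copying one Predictor.
The right angle comes from Blackwell's approachability strategy \cite{Blackwell}
and regret matching \cite{HM},
where it serves to bound a norm from above;
we reverse the sign of the regrets and bound the norm from below.
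Linearizing the loss is standard (\cite{CBL}, Section~2.5).
Our inequality is a pathwise relative
of the theorems of Austin \cite{Austin} and Burkholder \cite{Burkholder}
on the squared increments of $L^1$-bounded martingales.
Other pathwise bounds involving quadratic variation appear in \cite{BS,GM},
and comparison with the worst expert is studied in \cite{EKMW}.
Our proof does not rely on any of these results.

\section{Jeffreys theorems for the absolute-loss game}
\label{sec:statements}

We use the setting of \cite{DV}.
A \emph{game of prediction} consists of a set $\Omega$ of outcomes,
a set $\Gamma$ of predictions,
and a loss function $\ell:\Omega\times\Gamma\to\bbbr$.
Each player sees all earlier moves.

\medskip

\noindent
\textsc{Competitive prediction protocol}

\noindent
At each step $n=1,2,\ldots$:\\
\hspace*{1.5em}Predictors 1 and 2 choose $\gamma_n^{[1]},\gamma_n^{[2]}\in\Gamma$;\\
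\hspace*{1.5em}then Sceptic chooses $\tilde\gamma_n\in\Gamma$;\\
\hspace*{1.5em}then Nature chooses $\omega_n\in\Omega$.

\medskip

\noindent
The total losses after $N$ steps are
$L_N^{[k]}:=\sum_{n=1}^N\ell(\omega_n,\gamma_n^{[k]})$, $k=1,2$,
and $\tilde L_N:=\sum_{n=1}^N\ell(\omega_n,\tilde\gamma_n)$.
Sceptic's advantage over the worse Predictor is
\[
  M_N:=\max\left(L_N^{[1]}-\tilde L_N,\;L_N^{[2]}-\tilde L_N\right).
\]

In the \emph{absolute-loss game},
$\Omega=\Gamma=\bbbr$ and $\ell(\omega,\gamma)=\lvert\omega-\gamma\rvert$,
and we measure disagreement by
$d_n:=\lvert\gamma_n^{[1]}-\gamma_n^{[2]}\rvert$.
The theorem of Dawid and Vovk reads as follows, with $1/0:=\infty$.

\begin{proposition}\label{prop:DV}
  In the absolute-loss game Sceptic can ensure that
  \begin{equation}\label{eq:level-1}
    \max(1/d_N,\,M_N)\to\infty
    \qquad(N\to\infty).
  \end{equation}
\end{proposition}

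We will prove more.

\begin{proposition}\label{prop:main}
  In the absolute-loss game Sceptic can ensure that, for all $N$,
  \begin{equation}\label{eq:main}
    \sum_{n=1}^N d_n^2\le 2^{5M_N+4}.
  \end{equation}
\end{proposition}

\noindent
The left-hand side of (\ref{eq:main}) is non-decreasing in $N$,
so (\ref{eq:main}) implies
\begin{equation}\label{eq:level-2}
  \sum_{n=1}^\infty d_n^2<\infty
  \quad\text{or}\quad
  M_N\to\infty.
\end{equation}
In particular, $d_N\to0$ or $M_N\to\infty$.
This disjunction is what \cite{DV} calls a \emph{level 2} Jeffreys theorem.
Each of its terms implies the \emph{level 1} statement (\ref{eq:level-1}),
so Proposition~\ref{prop:DV} follows from Proposition~\ref{prop:main}.

\subsection*{Failure of level 3}

A \emph{level 3} theorem would say that $d_N\to0$
or $L_N^{[k]}-\tilde L_N\to\infty$ for some $k\in\{1,2\}$.
Proposition~4 of \cite{DV} shows that Sceptic cannot ensure this
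for the absolute loss with $\Omega=\Gamma=[0,1]$.
Nor can he with $\Omega=\Gamma=\bbbr$:
if the other players stay in $[0,1]$,
clipping his predictions to $[0,1]$ does not increase his loss.
Thus level 2 is the exact level of the absolute-loss game.

\section{The linear game}
\label{sec:linear}

If the Predictors' losses at some step differ by $\delta$,
and Sceptic's loss is their average with weights $p$ and $1-p$,
then he gains $(1-p)\delta$ on Predictor 1 and $-p\delta$ on Predictor 2.
This suggests the \emph{linear game}:
at step $n$ Sceptic chooses $p_n\in[0,1]$,
and then Nature chooses $\delta_n\in\bbbr$.
Put
\[
  X_N:=\sum_{n=1}^N(1-p_n)\delta_n,
  \qquad
  Y_N:=-\sum_{n=1}^N p_n\delta_n,
  \qquad
  V_N:=\sum_{n=1}^N\delta_n^2,
\]
and define Sceptic's \emph{gain} as
\begin{equation}\label{eq:gain}
  G_N:=\max(X_N,Y_N)
  =\max\left(\sum_{n=1}^N\delta_n,\,0\right)-\sum_{n=1}^N p_n\delta_n.
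\end{equation}

\begin{lemma}\label{lem:one}
  For each $a>0$ Sceptic can ensure that $G_N\ge0$ for all $N$,
  and that $G_N\ge(\sqrt2-1)a$ whenever $V_N\ge4a^2$.
\end{lemma}

\begin{proof}
  Let $z_n=(x_n,y_n):=(a+X_n,a+Y_n)$, so that $z_0=(a,a)$.
  As long as this point has not left the open positive quadrant,
  Sceptic plays
  \[
    p_n:=\frac{x_{n-1}}{x_{n-1}+y_{n-1}}.
  \]
  The increment $z_n-z_{n-1}=\delta_n(1-p_n,-p_n)$
  is then orthogonal to $z_{n-1}$,
  and its squared length is at least $\delta_n^2/2$.
  So, while $z_0,\ldots,z_N$ are in the quadrant,
  Pythagoras's theorem gives
  \begin{equation}\label{eq:pythagoras}
    2\max(x_N,y_N)^2\ge\lVert z_N\rVert^2\ge2a^2+V_N/2.
  \end{equation}
  Hence $a+G_N\ge\sqrt{a^2+V_N/4}$, and both claims hold for these $N$.

  Suppose the point first leaves the quadrant at step $n$,
  say with $y_n\le0$.
  By the same orthogonality,
  \[
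    \lVert z_{n-1}\rVert^2=x_{n-1}x_n+y_{n-1}y_n\le x_{n-1}x_n.
  \]
  Since $0<x_{n-1}\le\lVert z_{n-1}\rVert$,
  this and (\ref{eq:pythagoras}) give
  $x_n\ge\lVert z_{n-1}\rVert\ge\sqrt2\,a$.
  At all later steps Sceptic plays $1$,
  which freezes the first coordinate.
  Thus $G_N\ge(\sqrt2-1)a$ for all $N\ge n$.
  The case $x_n\le0$ is symmetric, with Sceptic playing $0$.
\end{proof}

\begin{lemma}\label{lem:all}
  Sceptic can ensure that $V_N\le2^{5G_N+4}$ for all $N$.
\end{lemma}

\begin{proof}
  For $j=1,2,\ldots$, run the strategy of Lemma~\ref{lem:one} with $a=2^j$
  on Nature's moves,
  and let $p_n^{(j)}$ and $G_N^{(j)}$ be its moves and gains.
  Sceptic plays $p_n:=\sum_{j\ge1}2^{-j}p_n^{(j)}$.
  The last expression in (\ref{eq:gain}) is affine in $p_1,\ldots,p_N$, so
  \[
    G_N=\sum_{j\ge1}2^{-j}G_N^{(j)}.
  \]
  All terms are non-negative,
  and the $j$th is at least $\sqrt2-1>2/5$ if $V_N\ge4^{j+1}$.
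  If $J$ is the number of such $j\ge1$,
  then $G_N\ge2J/5$ and $V_N<4^{J+2}\le2^{5G_N+4}$.
\end{proof}

\section{Level 2 Jeffreys theorems}
\label{sec:level-2}

It remains to supply the strategy of Lemma~\ref{lem:all}
with suitable numbers $\delta_n$.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
  At step $n$ Sceptic computes $p_n$ from $\delta_1,\ldots,\delta_{n-1}$
  as in Lemma~\ref{lem:all}
  and predicts $\tilde\gamma_n:=p_n\gamma_n^{[1]}+(1-p_n)\gamma_n^{[2]}$.
  On seeing $\omega_n$,
  he sets $s_n:=1$ if $\tilde\gamma_n\ge\omega_n$ and $s_n:=-1$ otherwise,
  and $\delta_n:=s_n(\gamma_n^{[1]}-\gamma_n^{[2]})$.
  Then $\delta_n^2=d_n^2$ and
  \[
    \lvert\gamma_n^{[k]}-\omega_n\rvert-\lvert\tilde\gamma_n-\omega_n\rvert
    \ge
    s_n(\gamma_n^{[k]}-\omega_n)-s_n(\tilde\gamma_n-\omega_n)
    =
    \begin{cases}
      (1-p_n)\delta_n, & k=1,\\
      -p_n\delta_n, & k=2.
    \end{cases}
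  \]
  Summation gives $L_N^{[1]}-\tilde L_N\ge X_N$ and $L_N^{[2]}-\tilde L_N\ge Y_N$.
  So $M_N\ge G_N$, and (\ref{eq:main}) follows from Lemma~\ref{lem:all}.
\end{proof}

Notice that predictions and outcomes may be unbounded,
and that outcomes lying between the two predictions
need no separate treatment.

\subsection*{Convex games}

A game is \emph{convex} in the sense of \cite{DV}
if for all $\gamma^{[1]},\gamma^{[2]}\in\Gamma$ and $p\in[0,1]$
there is $\tilde\gamma\in\Gamma$ such that
\begin{equation}\label{eq:convex}
  \ell(\omega,\tilde\gamma)
  \le
  p\,\ell(\omega,\gamma^{[1]})+(1-p)\,\ell(\omega,\gamma^{[2]})
  \quad\text{for all }\omega\in\Omega.
\end{equation}
For such games Dawid and Vovk obtain (\ref{eq:level-1})
with disagreement measured by the difference of the losses.
This result also improves to level 2.

\begin{proposition}\label{prop:convex}
  In every convex game Sceptic can ensure (\ref{eq:main}) for all $N$,
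  and hence (\ref{eq:level-2}) and (\ref{eq:level-1}), with
  $d_n:=\lvert\ell(\omega_n,\gamma_n^{[1]})-\ell(\omega_n,\gamma_n^{[2]})\rvert$.
\end{proposition}

\begin{proof}
  Sceptic computes $p_n$ as in Lemma~\ref{lem:all},
  chooses $\tilde\gamma_n$ by (\ref{eq:convex}) with $p=p_n$,
  and on seeing $\omega_n$ sets
  $\delta_n:=\ell(\omega_n,\gamma_n^{[1]})-\ell(\omega_n,\gamma_n^{[2]})$.
  By (\ref{eq:convex}),
  he gains at least $(1-p_n)\delta_n$ on Predictor 1
  and at least $-p_n\delta_n$ on Predictor 2.
  Again $M_N\ge G_N$ and $\delta_n^2=d_n^2$,
  so Lemma~\ref{lem:all} gives (\ref{eq:main}).
\end{proof}

\end{document}
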